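# A Short Convergence Proof for Event-triggered Distributed Optimization Over Jointly Connected Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives an elementary proof of the theorem of Li, Su and Liu on event-triggered distributed optimization over jointly connected balanced digraphs. First, each agent is viewed as a damped particle, and one expansion of a quadratic form shows that its storage function dissipates the squared acceleration. Then, a bounded trajectory with square-integrable acceleration must slow down, which forces consensus and optimality. No error system, block matrix inequality or invariance principle is needed. Next, the argument is applied to the Euler discretization with a corrected passivity index. Finally, two examples show that joint connectivity must be understood quantitatively and that the original discrete-time index does not ensure convergence.

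## I. Introduction

In distributed optimization, a network of agents minimizes a sum of private objective functions by exchanging estimates with neighbors. Algorithms for this task exist both in discrete time [1] and in continuous time [2], [3].

One difficulty in their analysis is that the network may be directed and disconnected at every instant. For first-order consensus, this is handled by conditions on the time integrals of the weights [4], [5]. The work [6] synchronizes weakly coupled input feedforward passive (IFP) agents over a fixed digraph. The work [7] shows that the agents of the algorithm in [3] are IFP and applies this to jointly connected balanced digraphs.

A second difficulty arises when agents transmit only at events. A distributed triggering rule for average consensus on balanced digraphs is given in [8], and a sampled rule for resource allocation in [9]. The main theorem of Li, Su and Liu [10, Theorem 1] states that an IFP-based algorithm converges under such a rule over jointly connected balanced digraphs. Their proof is the only one known to us. It passes to error coordinates, establishes positivity of a storage function through a block matrix of averaged Hessians, optimizes a parameter in Young's inequality, and ends by invoking a nonautonomous invariance principle [11].

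In this work, we prove that theorem without these steps. We keep the storage function of [7], [10], centered at the origin instead of the optimum. The new observation is that it controls the *acceleration* of the agents, with a constant independent of the graph. Convergence then follows from Taylor's formula. The whole proof consists of Lemmas 1 and 2 and the three steps after Theorem 1. The later material, on weaker connectivity and on discrete time, is not needed for it.

## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, and symmetric matrices are compared in the semidefinite order. The vector $x$ stacks $x_1,\dots,x_N$. The spaces $L^1$ and $L^2$ are taken over $[0,\infty)$. Relations involving time derivatives hold almost everywhere.

### B. Convex Analysis

If $f\in C^2(\mathbb R^m)$ is $\mu$-strongly convex with $l$-Lipschitz gradient, then $\mu I\le\nabla^2f\le lI$ and
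$$f(y)-f(z)\ge\nabla f(z)^T(y-z)+\tfrac{\mu}{2}\|y-z\|^2. \tag{1}$$

### C. Communication Network and Graph Theory

Agent $i$ receives from agent $j$ with a measurable weight $a_{ij}(t)\ge0$, where $a_{ii}=0$. The graph is *weight-balanced* if
$$d_i(t):=\sum_j a_{ij}(t)=\sum_j a_{ji}(t)\qquad\text{for all } i,t.$$
In this case $a_{ij}\le\min\{d_i,d_j\}$. The graph is *uniformly jointly strongly connected* (UJSC) if there are $T,\varepsilon>0$ such that, for every $t$, the edges with $\int_t^{t+T}a_{ij}\ge\varepsilon$ form a strongly connected digraph.

### D. Passivity

A system with input $u$ and output $y$ is IFP($\nu$) if some storage function $V\ge0$ satisfies $\dot V\le y^Tu-\nu\|u\|^2$. In discrete time, the increment of $V$ replaces $\dot V$. No result of passivity theory will be used.

### E. Problem Formulation

The agents seek the minimizer $x^*\in\mathbb R^m$ of $\sum_{i=1}^Nf_i$ under the following assumptions.

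**Assumption 1.** Every $f_i$ is $C^2$ and $\mu_i$-strongly convex, and $\nabla f_i$ is $l_i$-Lipschitz.

**Assumption 2.** The graph is weight-balanced and UJSC.

**Assumption 3.** Both ends of a link know when it is present.

By Assumption 1, $x^*$ is the unique zero of $\sum_i\nabla f_i$. Assumption 3 only makes the protocol implementable: a sender can pass its last broadcast value to a new neighbor.

**Remark 1.** In [10], UJSC is defined through the union of the graphs over a window, with no explicit threshold $\varepsilon$. We use the standard integral meaning, as in [4]. It covers finitely many topologies switching with a dwell time, as well as continuously varying weights. If every edge of positive weight were counted, the theorem would be false (Example 1). Proposition 1 shows that only edges of finite total weight need to be discounted.

## III. Continuous-time Algorithm

### A. IFP Property of the Agents

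For constants $\alpha,\beta>0$, agent $i$ runs
$$\dot x_i=-\alpha\nabla f_i(x_i)-\lambda_i,\qquad \dot\lambda_i=-u_i, \tag{2}$$
where the input $u_i$, of gain $\beta$, is specified below. Solutions are locally absolutely continuous. Differentiating the first equation gives a damped particle driven by the force $u_i$:
$$\ddot x_i+H_i\dot x_i=u_i,\qquad \alpha\mu_iI\le H_i:=\alpha\nabla^2f_i(x_i)\le\alpha l_iI. \tag{3}$$
Put $\nu_i=-1/(\alpha\mu_i)^2$ and
$$V_i=\frac{\|\dot x_i\|^2}{\alpha\mu_i}+\alpha f_i(0)-\alpha f_i(x_i)-\lambda_i^Tx_i .$$

**Lemma 1.** *Under Assumption 1, $V_i\ge\frac{\alpha\mu_i}{4}\|x_i\|^2$ and*
$$\dot V_i\le x_i^Tu_i+|\nu_i|\|u_i\|^2-\frac{\|\ddot x_i\|^2}{\alpha^2\mu_il_i}. \tag{4}$$

*Proof.* Drop the index $i$. By (1) and (2),
$$V\ge\frac{\|\dot x\|^2}{\alpha\mu}+\dot x^Tx+\frac{\alpha\mu}{2}\|x\|^2\ge\frac{\alpha\mu}{4}\|x\|^2.$$
Also by (2), $\dot V=x^Tu+\|\dot x\|^2+\frac{2}{\alpha\mu}\dot x^T\ddot x$. Now expand (3) in the norm defined by $H^{-1}$:
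$$\frac{\|u\|^2}{\alpha\mu}\ge u^TH^{-1}u=\dot x^TH\dot x+2\dot x^T\ddot x+\ddot x^TH^{-1}\ddot x\ge\alpha\mu\|\dot x\|^2+2\dot x^T\ddot x+\frac{\|\ddot x\|^2}{\alpha l}.$$
Dividing by $\alpha\mu$ gives (4). ∎

Without its last term, (4) is the known IFP inequality up to a change of origin; see [10, Lemma 1] and also [9, Lemma 3]. The last term is what replaces the invariance principle.

### B. Event-triggered Mechanism

Let $\hat x_i$ be the value of $x_i$ most recently broadcast, with $\hat x_i(0)=x_i(0)$, and let $e_i=x_i-\hat x_i$. The input and the local disagreement are
$$u_i=\beta\sum_ja_{ij}(\hat x_j-\hat x_i),\qquad q_i=\beta\sum_ja_{ij}\|\hat x_j-\hat x_i\|^2, \tag{5}$$
and we write $q=\sum_iq_i$. The gain condition of [10] is
$$\eta_i(t):=\tfrac12-|\nu_i|\beta d_i(t)>0\qquad\text{for all } i,t. \tag{6}$$
The triggering rule of [10], with constants $c_i\in(0,1)$, makes agent $i$ broadcast whenever $d_i>0$ and
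$$\beta d_i\|e_i\|^2\ge c_i\eta_i^2q_i. \tag{7}$$

A broadcast resets $e_i$ to zero. Hence the rule and the Cauchy–Schwarz inequality give, respectively,
$$\beta d_i\|e_i\|^2\le c_i\eta_i^2q_i,\qquad \|u_i\|^2\le\beta d_iq_i. \tag{8}$$
Since $2\hat x_i^T(\hat x_j-\hat x_i)=\|\hat x_j\|^2-\|\hat x_i\|^2-\|\hat x_j-\hat x_i\|^2$, weight balance gives
$$\sum_i\hat x_i^Tu_i=-\frac q2. \tag{9}$$

**Lemma 2.** *On a weight-balanced graph satisfying (6),*
$$\sum_i\big(x_i^Tu_i+|\nu_i|\|u_i\|^2\big)\le0\qquad\text{and}\qquad\beta a_{ij}\|x_i-x_j\|^2\le4q .$$

*Proof.* The two bounds in (8) give $\|e_i\|\|u_i\|\le\sqrt{c_i}\,\eta_iq_i$. Therefore
$$e_i^Tu_i+|\nu_i|\|u_i\|^2\le(\eta_i+|\nu_i|\beta d_i)\,q_i=\frac{q_i}{2}.$$
Summing over $i$ and adding (9) proves the first claim.

For the second, write $x_i-x_j=e_i+(\hat x_i-\hat x_j)-e_j$ and multiply by $\sqrt{\beta a_{ij}}$. By (8) and $a_{ij}\le\min\{d_i,d_j\}$, the three terms have norms at most $\frac12\sqrt q$, $\sqrt q$ and $\frac12\sqrt q$. ∎

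**Theorem 1** ([10, Theorem 1])**.** *Let Assumptions 1–3 and condition (6) hold. Every solution of (2), (5) under rule (7) that exists for all $t\ge0$ and has $\sum_i\lambda_i(0)=0$ satisfies*
$$x_i(t)\to x^*,\qquad\lambda_i(t)\to-\alpha\nabla f_i(x^*)\qquad\text{for all } i.$$

*Proof.* *Step 1: the agents slow down.* By Lemmas 1 and 2, $V=\sum_iV_i\ge0$ satisfies
$$\dot V\le-\sum_i\frac{\|\ddot x_i\|^2}{\alpha^2\mu_il_i}.$$
Thus $\|x\|$ is bounded by some $M$, and $\ddot x\in L^2$. In particular, $\int_t^{t+h}\|\ddot x\|\to0$ as $t\to\infty$ for each fixed $h>0$. Taylor's formula gives, as in Landau's inequality [12],
$$\|\dot x(t)\|\le\frac{2M}{h}+\int_t^{t+h}\|\ddot x\|.$$
Letting $t\to\infty$ and then $h\to\infty$ yields $\dot x\to0$.

*Step 2: every limit point is a consensus.* By (3) and Step 1, $\int_t^{t+T}\|u\|\to0$. Each $\hat x_i$ is a past value of $x_i$ and so is bounded. Hence (9) gives $\int_t^{t+T}q\to0$.

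Let $x(t_k)\to y$ with $t_k\to\infty$. Since $\dot x\to0$, the state tends to $y$ uniformly on the windows $[t_k,t_k+T]$. By Lemma 2, $\int_{t_k}^{t_k+T}a_{ij}\to0$ whenever $y_i\ne y_j$. For large $k$, every edge whose integral is at least $\varepsilon$ therefore has $y_i=y_j$. These edges connect all agents, so $y_1=\dots=y_N$.

*Step 3: the consensus is optimal.* Weight balance gives $\sum_iu_i=0$, so $\sum_i\lambda_i\equiv0$. Then
$$\alpha\sum_i\nabla f_i(x_i)=-\sum_i\dot x_i\to0,$$
and every limit point has $y_i=x^*$. Since $x$ is bounded, $x_i\to x^*$. The limit of $\lambda_i$ follows from (2). ∎

**Remark 2.** The proof requires no dwell time, no lower bound on inter-event times, and no uniform margin in (6). Thus $\eta_i(t)$ may tend to zero, as the statement in [10] allows. Taking $\hat x=x$ proves the result for continuous communication [10, Lemma 2]. Global existence of the solution is a hypothesis, as it is in [10].

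### C. Weaker Connectivity

The threshold $\varepsilon$ can be removed at the cost of a longer Step 2. The condition below is the one used in [5] for first-order consensus. The proof uses the familiar device of recentering a Lyapunov function at a limit point.

**Proposition 1.** *Theorem 1 remains true if UJSC is replaced by strong connectivity of the digraph of edges with $\int_0^\infty a_{ij}=\infty$.*

*Proof.* Only Step 2 used connectivity. Put $r_i=\frac12q_i-|\nu_i|\|u_i\|^2$. By (8),
$$r_i\ge\eta_iq_i\ge\beta d_i\|e_i\|^2,\qquad e_i^Tu_i\le\sqrt{c_i}\,r_i.$$
Then (4) and (9) give $\dot V\le-\sum_i(1-\sqrt{c_i})r_i$, so $r_i\in L^1$. Moreover, by (6),
$$\beta\sum_ja_{ij}\big\|\hat x_j-\hat x_i-2|\nu_i|u_i\big\|^2=q_i-4|\nu_i|(1-|\nu_i|\beta d_i)\|u_i\|^2\le2r_i .$$
The functions $\sqrt{a_{ij}}\,e_i$ and $\sqrt{a_{ij}}\,e_j$ lie in $L^2$. So does $\sqrt{a_{ij}}\,\ddot x_i$, since (6) bounds the weights. With (3), we obtain
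$$\sqrt{a_{ij}}\,\big(x_j-x_i-2|\nu_i|H_i\dot x_i\big)\in L^2. \tag{10}$$

Let $x(t_k)\to y$ with $t_k\to\infty$, and put $b(t)=\sum_{y_i\ne y_j}a_{ij}(t)$. Choose a closed ball $B$ of positive radius about $y$ on which $\|x_i-x_j\|\ge\frac12\|y_i-y_j\|$ for all $i,j$. Since $H_i\dot x_i\to0$, (10) shows that $b\,\mathbf 1_{\{x\in B\}}\in L^1$.

Now define
$$W=V+\sum_i\big(\lambda_i^Ty_i+\alpha f_i(y_i)-\alpha f_i(0)\big).$$
The lower bound in Lemma 1, with $y_i$ as the origin, gives $W\ge\sum_i\frac{\alpha\mu_i}{4}\|x_i-y_i\|^2$. Also $W(t_k)\to0$, because $\dot x\to0$ and $\lambda$ is bounded. By weight balance and boundedness of $\hat x$, there is a constant $C$ with
$$\dot W\le-\sum_iy_i^Tu_i=\beta\sum_{i,j}a_{ij}(y_j-y_i)^T\hat x_j\le Cb .$$
From time $t_k$ until $x$ first reaches the boundary of $B$, we therefore have
$$W\le W(t_k)+C\int_{t_k}^\infty b\,\mathbf 1_{\{x\in B\}}.$$
For large $k$, the right side is too small for $x$ to reach that boundary. Thus $x$ stays in $B$, and $b\in L^1$. Every edge of infinite total weight then has $y_i=y_j$, so $y_1=\dots=y_N$. ∎

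## IV. Discrete-time Algorithm

With stepsize $\delta>0$, the Euler discretization of (2) is
$$x_i^+=x_i+\delta v_i,\qquad\lambda_i^+=\lambda_i-\delta u_i,\qquad v_i:=-\alpha\nabla f_i(x_i)-\lambda_i, \tag{11}$$
where $+$ marks the next step. Theorems 2 and 3 of [10] assert convergence of (11), but they fail with the index stated there (Example 2). We prove them with a different index. We allow every $\delta<\min_i2/(\alpha l_i)$, which includes all stepsizes admitted in [10].

### A. IFP Preservation

Fix any $\theta>1$, and let $\sigma_i=\min\{\alpha\mu_i,\,2/\delta-\alpha l_i\}$, so that $0<\delta\sigma_i\le1$. Define
$$\tilde\nu_i=-\frac{\theta}{\sigma_i^2}-\frac{\delta}{2\alpha\mu_i},\qquad\tilde V_i=\frac{\theta}{\sigma_i}\|v_i\|^2+\alpha f_i(0)-\alpha f_i(x_i)-\lambda_i^Tx_i .$$

**Lemma 3.** *Under Assumption 1, $\tilde V_i\ge\frac{\alpha\mu_i}{4}\|x_i\|^2$ and*
$$(\tilde V_i^+-\tilde V_i)/\delta\le x_i^Tu_i+|\tilde\nu_i|\|u_i\|^2-(\theta-1)\|v_i\|^2 .$$

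*Proof.* Drop the index $i$. The lower bound follows as in Lemma 1, since $\theta/\sigma\ge1/(\alpha\mu)$. Let $\bar H$ be the average of $\alpha\nabla^2f$ over the segment $[x,x^+]$. Then
$$v^+=(I-\delta\bar H)v+\delta u,\qquad\|I-\delta\bar H\|\le1-\delta\sigma. \tag{12}$$
Convexity of the square gives $\|v^+\|^2-\|v\|^2\le\delta\big(\|u\|^2/\sigma-\sigma\|v\|^2\big)$. By (1), the increment of $-\alpha f(x)-\lambda^Tx$ is at most
$$\delta x^Tu+\delta\|v\|^2+\delta^2\Big(u^Tv-\frac{\alpha\mu}{2}\|v\|^2\Big)\le\delta x^Tu+\delta\|v\|^2+\frac{\delta^2}{2\alpha\mu}\|u\|^2 .$$
Adding $\theta/\sigma$ times the previous bound proves the claim. ∎

### B. Discrete-time Event-triggered Mechanism

Use (5)–(7) with $\tilde\nu_i$ in place of $\nu_i$, and sums in place of integrals in the definition of UJSC. A broadcast may change a neighbor's threshold, so the test (7) is repeated within a step until no agent that meets it has a new value to send. Each agent sends at most once, and (8) then holds for the values used in the input.

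**Theorem 2.** *Let Assumptions 1–3 hold, let $\delta<\min_i2/(\alpha l_i)$, and suppose $|\tilde\nu_i|\beta d_i(k)<\frac12$ for all $i,k$. If $\sum_i\lambda_i(0)=0$, then $x_i(k)\to x^*$ and $\lambda_i(k)\to-\alpha\nabla f_i(x^*)$. This holds under the triggering rule and under communication at every step.*

*Proof.* The proof of Lemma 2 does not depend on the value of $\nu_i$. Together with Lemma 3, it shows that $x$ is bounded and $\sum_k\|v(k)\|^2<\infty$. Thus $v\to0$, then $u\to0$ by (12), and $q\to0$ by (9). The limit-point argument of Step 2 applies with sums in place of integrals, and Step 3 applies with $v$ in place of $\dot x$. ∎

## V. Examples

**Example 1 (edges of finite total weight).** Take $N=2$, $m=1$, $\alpha=\beta=1$, $c_i=\frac14$, and
$$f_1(z)=\tfrac12(z-1)^2,\qquad f_2(z)=\tfrac12(z+1)^2,\qquad a_{12}=a_{21}=\tfrac1{10}e^{-t}.$$
The graph is balanced and strongly connected at every instant, and (6) holds. Start from $x(0)=(1,-1)$ and $\lambda(0)=0$. Until the first event,
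$$x_1(t)=-x_2(t)=1-\tfrac15\big(1-e^{-t}-te^{-t}\big).$$
Thus $|e_i|<\frac15$, whereas (7) requires $|e_i|\ge\frac12-a_{12}\ge\frac25$. No event occurs, and $x_1\to\frac45$ although $x^*=0$. Connectivity of the unweighted union is therefore insufficient.

**Example 2 (the discrete-time index of [10]).** Take the directed cycle on four agents, with $a_{j,j+1}=1$ and indices modulo 4. Let $\alpha=\beta=1$, $\delta=0.1$ and $f_j(z)=\frac12(z_1^2+z_2^2+3z_3^2)$, so that $\mu_j=1$ and $l_j=3$.

The stepsize bound in [10, Lemma 3] is $10/17$. The index given there has modulus $1.35^2/4.15\in(0.439,0.440)$. All conditions of [10, Theorems 2 and 3] thus hold, with $0<\eta_j<0.061$.

Set the third coordinates to zero and identify the first two with $\mathbb C$. With $\iota=\sqrt{-1}$ and $\rho=1+0.1\iota$, put
$$x_j(k)=\iota^j\rho^k,\qquad\lambda_j(k)=-(1+\iota)\,x_j(k).$$
Then $\sum_j\lambda_j(0)=0$. These sequences solve (11) with $\hat x=x$, since $u_j=(\iota-1)x_j$. They diverge because $|\rho|>1$.

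They also solve the event-triggered system. Just before agent $j$ broadcasts at step $k\ge1$, its error has modulus $0.1|\rho|^{k-1}$. Whether or not its neighbor has already broadcast,
$$|\hat x_{j+1}-\hat x_j|\le\max\{|\iota-1|,\,|\iota\rho-1|\}\,|\rho|^{k-1}<1.5\,|\rho|^{k-1}.$$
Since $0.061\cdot1.5<0.1$, every agent triggers at every step, for any $c_j\in(0,1)$.

The failure traces to the proof of [10, Lemma 3], where the negative of an averaged Hessian is bounded above using $l_i$ in place of $\mu_i$.

## VI. Conclusion

The event-triggered convergence theorem of [10] follows from a bound on the acceleration of the agents, the Cauchy–Schwarz inequality and Taylor's formula. The same approach covers balanced graphs connected by edges of infinite total weight and gives a corrected discrete-time result.
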